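# How Tight Can a Sandwich Be? Streaming Space Bounds for the Classical Divisor Methods of Apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divisor methods distribute $k$ seats among $n$ parties by finding a proportionality constant. Reitzig and Wild enclose this constant in a "sandwich" of $O(n)$ candidates, using little more than the vote total, and finish with one rank selection.

We determine how far this reduction can be improved when the vote counts are read sequentially. Consider a divisor sequence $d_j=\alpha j+\beta+O(1/j)$, which covers all classical methods, a house size $k\ge 2n$, and integer votes up to a bound $U\ge k^9$. Up to factors polylogarithmic in $kU$, a randomized algorithm needs and can do with $\min\{n,\sqrt{nk}/E,\,n^2/E^2\}$ bits to leave only $E\le n$ candidates after one pass. For the exact constant in a fixed number $p\ge2$ of passes, the corresponding amount is $\min\{(nk)^{1/(2p)},\,n^{1/(p-1/2)}\}$ bits.

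The median requires about $n^{1/p}$ bits. For polynomially large houses with $k\ge n^{5/3}$, apportionment therefore costs half a pass more than selection.

## 1 Introduction

In proportional apportionment, $n$ parties with vote counts $v_1,\dots,v_n$ compete for $k$ seats. A divisor method fixes an increasing sequence $d_0,d_1,\dots$, gives party $i$ the *candidates* $d_0/v_i,\ d_1/v_i,\dots$, and awards the seats to the $k$ smallest candidates overall. The $k$th smallest one, $a^*$, determines the outcome up to ties.

The fast algorithms for this task first aggregate the votes to locate $a^*$ roughly, and then return to the individual parties. Pukelsheim's JumpAndStep [Puk14] derives an estimator from the vote total and corrects it seat by seat. Cheng and Eppstein [CE14] refine a coarse solution in time $O(n)$. Reitzig and Wild [RW15, RW24] obtain the same running time more simply. Their algorithm SandwichSelect computes bounds $\underline a\le a^*\le\overline a$ that enclose only $O(n)$ candidates, and passes these to a selection routine.

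Their reduction raises two questions.

- The sandwich is built from a constant number of aggregates. How much thinner can it be made if we remember more about the votes?
- Selection can start only once the aggregates are known. Is this preliminary look at the input necessary, or is apportionment no harder than selection?

Asymptotic running time cannot settle these questions, since it is already optimal. We ask them in the streaming model, where the resources are memory and the number of passes over the votes.

Selection is well understood in this model. Munro and Paterson [MP80] find the median in $p$ passes with about $n^{1/p}$ memory, and Guha and McGregor [GM09] show that this exponent is optimal even for randomized algorithms. Spending one pass on the sandwich and $p-1$ passes on selection thus solves apportionment with about $n^{1/(p-1)}$ memory. We know of no earlier study of apportionment in this model.

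We prove upper and lower bounds that match up to logarithmic factors (cf. Table 1). If $k=O(n)$, the preliminary pass can be saved entirely. In large houses, half of it can be saved and no more.

| | $p=2$ | $p=3$ | fixed $p\ge2$ |
|---|---|---|---|
| Median [MP80, GM09] | $n^{1/2}$ | $n^{1/3}$ | $n^{1/p}$ |
| Sandwich, then selection (upper bound) | $n$ | $n^{1/2}$ | $n^{1/(p-1)}$ |
| **Apportionment**, $2n\le k\le n^{(2p+1)/(2p-1)}$ | $(nk)^{1/4}$ | $(nk)^{1/6}$ | $(nk)^{1/(2p)}$ |
| **Apportionment**, larger $k$ | $n^{2/3}$ | $n^{2/5}$ | $n^{1/(p-1/2)}$ |

*Table 1: Memory for $p$ passes, up to factors polylogarithmic in $kU$. The last two rows are new. They hold for randomized algorithms, sequences $d_j=\alpha j+\beta+O(1/j)$, and integer votes up to $U\ge k^9$.*

Under the same assumptions we answer the first question. For example, in large houses, thinning the sandwich by a factor $t\le\sqrt n$ takes about $t^2$ bits, whereas about $t$ bits suffice for the median. The lower bound applies equally to every one-pass estimator for JumpAndStep.

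The lower bounds are our main contribution. They rest on the following effect. Parties that win about $c$ seats each can store $S\ge c$ independent numbers of magnitude $Y\ge c$ in their rounding errors, and about $YS/\sqrt c$ such parties suffice. The corresponding construction for selection uses $YS$ elements.

We combine this encoding with the reduction from pointer chasing to selection in [GM09]. Storing information through a well-conditioned matrix is a known approach to sketching lower bounds, see e.g. [LWW20]. We obtain our matrix from the restricted invertibility theorem [BT87, SS12] and from estimates of gcd sums of the kind that are classical for dilated periodic functions [Gál49]. The upper bounds apply the standard technique of merging and randomly halving buffers [MP80, STZ06, Aga+13] to the rounding errors.

Section 2 fixes the model. Section 3 gives the algorithms and Section 4 the lower bounds. Two proofs are deferred to Appendix A, and Appendix B lists the notation.

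## 2 Streaming Apportionment Formalized

A *divisor sequence* $d=(d_j)_{j\ge0}$ is nonnegative, strictly increasing and unbounded. We call it

- *almost linear* if $d_j=\alpha j+O(1)$ for some $\alpha>0$, and
- *regular* if $d_j=\alpha j+\beta+O(1/j)$ for some $\alpha>0$ and real $\beta$.

The sequences treated in [RW15] are almost linear. All eight methods in its Table 1, and all stationary and power-mean methods, are regular: each is either eventually linear or equal to $j+\frac12+O(1/j)$. Rescaling $d$ only rescales the candidates, so we assume $\alpha=1$. We write $d_+$ for the smallest positive divisor.

For $x\ge0$ let
$$\rho(x):=|\{j: d_j\le x\}|,\qquad \psi(x):=\rho(x)-x .$$
With $V:=\sum_i v_i$, the number of candidates that are at most $a$ is
$$r(a):=\sum_{i=1}^n\rho(v_ia)=aV+\sum_{i=1}^n\psi(v_ia), \tag{1}$$
and $a^*=\min\{a:r(a)\ge k\}$. Candidates are always counted with multiplicity.

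If $d$ is almost linear, then $|\psi|\le B$ for an integer constant $B$. Equation (1) then gives a coarse version of the sandwich in [RW15, Lemma 2]:
$$a^-:=\max\Big\{0,\frac{k-Bn}{V}\Big\}\ \le\ a^*\ \le\ a^+:=\frac{k+Bn}{V}. \tag{2}$$
At most $4Bn$ candidates lie in $[a^-,a^+]$.

An *$E$-sandwich* is a pair $\underline a\le a^*\le\overline a$ with at most $E$ candidates strictly between $\underline a$ and $\overline a$. We call these the *inner* candidates. An *$E$-estimate* is a number $a$ with at most $E$ candidates strictly between $a$ and $a^*$. Either end of an $E$-sandwich is an $E$-estimate. So is any estimator with $|r(a)-k|\le E$, that is, one after which JumpAndStep makes at most $E$ steps. We prove upper bounds for sandwiches and lower bounds for estimates.

A *$p$-pass algorithm* knows $n$, $k$ and $U$. It reads the votes $v_1,\dots,v_n\in[1..U]$ from left to right $p$ times, and must succeed with probability at least $2/3$ on every input. Its *memory* is the number of bits, at least one, that it retains from one vote to the next.

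The lower bounds allow arbitrary computation and free random bits. In the upper bounds we evaluate $d_j$ and $\rho$ and do exact arithmetic in constant time, as in [RW15]. We store only integers, fractions, and candidates in the form $(j,v)$, each in $O(\log(kU))$ bits.

Throughout, $n\ge3$ and $k\ge2n$. Constants may depend on $d$ and $p$, and $\tilde O$ hides factors polylogarithmic in $kU$. For integers $1\le E\le n$ and $p\ge2$ we put
$$\Phi(E):=\min\Big\{n,\ \frac{\sqrt{nk}}{E},\ \frac{n^2}{E^2}\Big\},\qquad \Psi_p:=\min\big\{(nk)^{1/(2p)},\ n^{1/(p-1/2)}\big\}.$$

## 3 Thinner Sandwiches from Larger Summaries

The sandwich (2) keeps the linear term of (1) and bounds each rounding error $\psi$ by its worst case. We also keep the linear term exactly, but estimate the sum of the rounding errors from a weighted sample.

**Algorithm 1:** ThinSandwich$_d(\mathbf v,k,E)$

**Step 1** Set $b:=\lceil C\log n\cdot\min\{\sqrt{nk}/E,\ n^2/E^2\}\rceil$ for a large constant $C$. Keep an initially empty buffer $(g,\ell)$ for all $0\le g\le\log_2U$ and $0\le\ell\le\log_2n$. Its entries have weight $2^\ell$.

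**Step 2** For each vote $v$, add $v$ to $V$ and insert it into buffer $(\lfloor\log_2v\rfloor,0)$. Whenever a buffer $(g,\ell)$ holds $2b$ entries, *halve* it:

- **Step 2.1** Sort the entries and group them into $b$ consecutive pairs.
- **Step 2.2** From each pair, move one entry to buffer $(g,\ell+1)$, chosen by an independent fair coin. Discard the other.

**Step 3** Define $\hat r(a):=aV+\sum_{v}\mathrm{weight}(v)\,\psi(va)$, summing over the stored entries.

**Step 4** Return the smallest $\underline a$ and $\overline a$ in $[a^-,a^+]$ with $\hat r(\underline a)\ge k-E/4$ and $\hat r(\overline a)\ge k+E/4$, respectively. If either does not exist, use $a^+$ in its place.

**Theorem 1:** Let $d$ be almost linear and $k\ge2n$.

(a) For $1\le E\le n$, an $E$-sandwich can be computed in one pass with memory $\tilde O(\Phi(E))$.

(b) For fixed $p\ge2$, the constant $a^*$ can be computed in $p$ passes with memory $\tilde O(\Psi_p)$.

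Both algorithms take time $\tilde O(n)$ and fail with probability at most $1/n$.

**Proof:** (a) If $\Phi(E)=n$, we store the input and select $a^*$ using (2). Otherwise we run Algorithm 1, which meets the memory bound.

Fix $a\le a^+$. Without halvings we would have $\hat r(a)=r(a)$. Halving a pair $v,v'$ on level $\ell$ changes $\hat r(a)$ by $\pm2^\ell(\psi(va)-\psi(v'a))$, with a fair sign.

Consider one halving of a buffer $(g,\ell)$. Each of its $b$ differences $|\psi(va)-\psi(v'a)|$ is at most $2B$. Their sum is at most the total variation of $\psi$ on $[2^ga,2^{g+1}a]$, which is at most $2^{g+1}a+2B$. So the sum of their squares is $O(\min\{b,\,2^ga+1\})$.

Let $n_g$ be the number of votes in $[2^g,2^{g+1})$. Buffer $(g,\ell)$ is halved $\lfloor n_g/(2^{\ell+1}b)\rfloor$ times. Moreover, $\sum_g n_g(2^ga+1)\le aV+n=O(k)$. For every outcome of the coins, the squares of all changes therefore sum to
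$$O\Big(\sum_g\frac{n_g^2}{b^2}\min\{b,\,2^ga+1\}\Big)=O\Big(\min\Big\{\frac{n^2}{b},\frac{nk}{b^2}\Big\}\Big)=O\Big(\frac{E^2}{C\log n}\Big).$$
By the Azuma–Hoeffding inequality, $|\hat r(a)-r(a)|\le E/4$ except with probability $2n^{-\Omega(C)}$. The same holds for the left limits at $a$.

The function $\hat r-r$ is affine between consecutive candidates. A union bound over $a^-$, $a^+$ and the $O(n)$ candidates between them shows that, with probability at least $1-1/n$, we have $|\hat r-r|\le E/4$ on all of $[a^-,a^+]$.

Assume this event. Then $\hat r(a^*)\ge k-E/4$ and $r(\overline a)\ge k$, so $\underline a\le a^*\le\overline a$. Furthermore, $r(\underline a)\ge k-E/2$, while $r(a)<k+E/2$ for $a^-\le a<\overline a$. Hence there are at most $E$ inner candidates.

To implement Step 4, note that $\hat r$ is right-continuous and piecewise affine with $O(n)$ pieces in $[a^-,a^+]$. We sweep over these pieces with a heap that holds the next candidate of every stored vote.

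(b) Use the first pass for (a) with $E=\lceil\Psi_p^{p-1}\rceil$. Whichever term defines $\Psi_p$, we have $\Phi(E)\le\Psi_p$. We continue as in [MP80].

Each later pass computes $r(\underline a)$ and enumerates the inner candidates, say $I$ many. If $r(\underline a)\ge k$, then $a^*=\underline a$. If $r(\underline a)+I<k$, then $a^*=\overline a$. Otherwise $a^*$ is the inner candidate of rank $\hat k=k-r(\underline a)$.

In passes $2,\dots,p-1$ we feed the inner candidates to the deterministic summary of Greenwald and Khanna [GK01], with $\varepsilon=1/\Psi_p$. It stores $O(\varepsilon^{-1}\log n)$ entries. Given any rank after the pass, it returns an element whose position in sorted order is within $\varepsilon I$ of that rank.

We query the ranks $\hat k\pm\lceil\varepsilon I\rceil$, keeping the old bound if a rank is out of range. The answers form a sandwich with at most $4\varepsilon I+2$ inner candidates. So only $O(\Psi_p)$ inner candidates remain in pass $p$, and we store them all. ∎

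## 4 Matching Lower Bounds

From now on $d$ is regular. A single party at the end of the stream can move $a^*$ by claiming any desired number of seats. An algorithm must therefore know $r$ at many points, which we call *probes*. We will show that the earlier votes can set the values of $r$ at these probes independently.

Raising a vote count slightly, from $z$ to $z+w$, increases $r$ at some probes and leaves it unchanged at the others. We need the matrix of these effects to be well conditioned, and we need some room for perturbations. Call $x>0$ *$\theta$-clear* if no divisor lies in $[(1-\theta)x,(1+\theta)x]$.

**Lemma 2:** There is a constant $c_0$ such that for all integers $c_0\le c\le S$ there exist

- an integer $N=\Theta(S\log^2c)$ and points $z_1,\dots,z_N\in[1,2)$,
- *anchors* $u_1,\dots,u_T\in[1,2]$ with $T=O(N/\sqrt c)$, and
- *probes* $a_1,\dots,a_S\in[c/3,2c]$

with the following properties, where $w:=1/N$ and $\xi:=N^{-4}$.

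i) Every probe has the form $d_m/u_t$ with $c\le m\le2c$. We call $u_t$ its anchor.

ii) The $S\times N$ matrix $M_{ji}:=\rho(a_j(z_i+w))-\rho(a_jz_i)$ has entries in $\{0,1\}$ and at most $5c$ ones per row. All eigenvalues of $MM^{\mathsf T}$ are at least $c/160$.

iii) For every probe $a_j$, the following numbers are $\xi$-clear: $a_jz_i$ and $a_j(z_i+w)$ for all $i$; $a_jd_+/a_{j'}$ for all $j'\ne j$; and $a_ju_t$ for all anchors $u_t$ other than its own.

The anchors and points are chosen at random, and the probes are then extracted by restricted invertibility; see Appendix A.2. Inverting $M$ gives the encoding announced in the introduction. For now, votes may be real numbers.

**Lemma 3:** In the setting of Lemma 2, let $Y\ge1$ and $\Delta:=\lceil\sqrt{5c\ln(4S)}\rceil$. Let $\mathbf y\in[-Y,Y]^S$ be a random integer vector with independent coordinates of mean zero. There are integers
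$$n'=O\big(N+YS\log^2S/\sqrt c\big)\qquad\text{and}\qquad 0\le r_1,\dots,r_S=O(cn'),$$
not depending on $\mathbf y$, for which the following holds with probability at least $0.99$. There is a list of $n'$ votes $v\in[\Omega(1/c),3]$ such that all $a_jv$ are $\xi/4$-clear and
$$\Big|\sum_v\rho(a_jv)-r_j-y_j\Big|\le\Delta\qquad\text{for all }j.$$
If $n'$ is increased by $2S\Delta$, the same statement holds with error zero.

**Proof:** Let $Q:=M^{\mathsf T}(MM^{\mathsf T})^{-1}$, with rows $Q_1,\dots,Q_N$. Then $MQ$ is the identity, and $\|Q\|_F^2=\operatorname{tr}(MM^{\mathsf T})^{-1}\le160S/c$. Put
$$\mathbf x:=Q\mathbf y,\qquad n_i:=\big\lceil Y\|Q_i\|_2\sqrt{2\ln(200N)}\big\rceil .$$
By Hoeffding's inequality, $|x_i|\le n_i$ holds for all $i$ with probability at least $0.99$. By Cauchy–Schwarz, $\sum_i\|Q_i\|_2\le\sqrt{160NS/c}$, so $n':=2\sum_in_i$ is as claimed.

Round each $x_i$ independently and without bias to an adjacent integer $x_i'$. A row of $M$ has at most $5c$ ones, so $|(M\mathbf x')_j-y_j|>\Delta$ has probability at most $2\exp(-2\Delta^2/(5c))<1/S$. We can therefore fix a rounding in which this happens for no $j$. We still have $|x'_i|\le n_i$.

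Take $n_i+x_i'$ votes $z_i+w$ and $n_i-x_i'$ votes $z_i$. Then
$$\sum_v\rho(a_jv)=\sum_in_i\big(\rho(a_jz_i)+\rho(a_j(z_i+w))\big)+(M\mathbf x')_j .$$
The first sum on the right is our $r_j$. Clearness follows from iii).

To remove the errors $\varepsilon_j:=y_j-(M\mathbf x')_j$, add for each $j$ another $\Delta+\varepsilon_j$ votes $(1+\xi/3)d_+/a_j$ and $\Delta-\varepsilon_j$ votes $(1-\xi/3)d_+/a_j$. At probe $a_j$, a vote of the first kind contributes one more than a vote of the second kind. At every other probe both contribute the same, by iii). All products with probes are $\xi/4$-clear. The new votes thus add $\varepsilon_j$ plus a fixed number at probe $a_j$, and we absorb the fixed number into $r_j$. ∎

Our source of hardness is *pointer chasing* with players $0,\dots,p$, where $p\ge1$. Player 0 holds $q_0\in[1..S]$. Player $\ell$ holds $f_\ell:[1..S]\to[1..S]$ for $0<\ell<p$, and player $p$ holds $f_p:[1..S]\to\{0,1\}$. All inputs are independent and uniformly random. With $q_\ell:=f_\ell(q_{\ell-1})$, the goal is to find the bit $q_p$. In each of $p$ rounds, the players write fixed-length messages on a blackboard in the order $p,p-1,\dots,0$. The last bit written is their answer.

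**Lemma 4:** A deterministic protocol that writes $C$ bits in total is correct with probability at most $\frac12+p\sqrt{(C+p\lceil\log_2S\rceil)/S}$.

Bounds of this kind are known [NW93, GM09]. Appendix A.3 gives a short proof of this version.

One obstacle remains. All later passes must stay hard whichever probe is chosen, but we cannot afford a separate selection instance for each of the $S$ probes. Property i) resolves this. A party whose vote is close to $u_t$ has a candidate next to *every* probe with anchor $u_t$, so one instance per anchor is enough.

**Theorem 5:** Let $d$ be regular, $k\ge2n$ and $U\ge k^9$.

(a) For $1\le E\le n$, every one-pass algorithm that computes an $E$-estimate has memory $\Omega(\Phi(E)/\log^4n)$.

(b) For fixed $p\ge2$, every $p$-pass algorithm that computes $a^*$ has memory $\Omega(\Psi_p/\log^2n)$.

**Proof:** We take $c_0$ sufficiently large and then a sufficiently small constant $\kappa>0$. The constants in the size estimates below do not depend on $\kappa$.

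For (a), let $p=1$ and $S:=\lfloor\kappa\Phi(E)/\log^4n\rfloor$. For (b), let $S$ be the largest odd integer that is at most $\kappa\Psi_p/\log^2n$. If $S<c_0$, the claimed bound is a constant and there is nothing to prove. Otherwise apply Lemma 2 with $c:=\max\{c_0,\min\{\lfloor k/n\rfloor,S\}\}$. Note that
$$\tfrac12\min\{k/n,S\}\ \le\ c\ \le\ c_0k/n. \tag{3}$$

The players turn their inputs into votes, which enter the stream in the order of players $p,\dots,0$. Put $j:=q_0$ and $\omega:=\xi/(10k)$, and define the *window*
$$W:=[(1-\omega)a_j,\ (1+\omega)a_j].$$
If $a_jv$ is $\omega$-clear, then a party with vote $v$ has no candidate in $W$ and $\rho(a_jv)$ candidates below $W$.

*Completing an instance.* In both parts we will create $O(\sqrt\kappa\,n)$ *working parties* with votes in $[\Omega(1/c),3]$. Player 0 then fills the instance up to exactly $n$ parties. In doing so, it can add any prescribed number in $[3k/4,k]$ of candidates below $W$, and none in $W$, as follows.

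All but one of the missing parties get the vote $d_+/(4c)$. Each of them has no candidate in $W$ and at most one below it, which makes at most $n\le k/2$ in total. Let $K\in[k/4,k]$ be the number of candidates still required. The last party gets the vote $(K+\beta-\frac12)/a_j$. Since $k$ is large and $d$ is regular, $K+\beta-\frac12$ is $\omega$-clear and lies between $d_{K-1}$ and $d_K$.

*The instance for (a).* Let $Y:=\Delta+2E+3$. Player 1 encodes $y_i:=(2f_1(i)-1)Y$, $i\in[1..S]$, using Lemma 3 with error $\Delta$. For each of the two signs, player 0 adds $E+1$ parties with vote $d_+/((1\pm\omega/3)a_j)$. The candidates in $W$ are then exactly two *markers* $(1\pm\omega/3)a_j$, each with multiplicity $E+1$.

By (3), the number of working parties is
$$O\Big(S\log^3S+E+E\log^2S\cdot\max\{S\sqrt{n/k},\ \sqrt S\}\Big)=O(\sqrt\kappa\,n).$$
Here we use the three terms of $\Phi(E)$, together with $E\le n/\sqrt{\Phi(E)}\le\sqrt\kappa\,n$.

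Up to an error of $\Delta$, the working parties have $r'+y_j$ candidates below $W$. The number $r'$ is known to player 0, and $0\le r'=O(\sqrt\kappa\,k)$ by (3). Player 0 completes the instance with $k-r'$ further candidates below $W$.

If $q_1=1$, at least $k$ candidates lie below $W$. Then $a^*$ lies below $W$, and every $E$-estimate is at most the lower marker. If $q_1=0$, at most $k-Y+\Delta+2E+2<k$ candidates lie in or below $W$. Then $a^*$ lies above $W$, and every $E$-estimate is at least the upper marker. So an $E$-estimate reveals $q_1$ to player 0.

*The instance for (b).* Following the idea of [GM09], we first express the chase through $f_2,\dots,f_p$ as a selection problem. For $\ell=p,\dots,2$ and $q\in[1..S]$ we define a multiset $Z_\ell(q)$ of $\nu_\ell:=(2S-1)^{p-\ell}$ integers from $[0,P_\ell)$, where $P_\ell:=2(S+2)^{p-\ell}$. Let $Z_p(q):=\{f_p(q)\}$. For $\ell<p$, let $Z_\ell(q)$ consist of

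- $(S-f_\ell(q))\,\nu_{\ell+1}$ copies of $0$,
- the *blocks* $iP_{\ell+1}+Z_{\ell+1}(i)$ for $i=1,\dots,S$, and
- $(f_\ell(q)-1)\,\nu_{\ell+1}$ copies of $(S+1)P_{\ell+1}$.

Exactly $(S-1)\nu_{\ell+1}$ elements lie on either side of block $f_\ell(q)$. So the median of $Z_\ell(q)$ is the median of that block. All shifts are even, and by induction the median of $Z_2(q_1)$ has parity $q_p$.

Let $\nu:=\nu_2$ and $P:=(S+1)P_2$. Let $Z\subseteq[0,P)$ be the multiset union of $iP_2+Z_2(i)$ over $i\in[1..S]$. Then $|Z|=S\nu=O(S^{p-1})$, and the element $\pi^*$ of rank
$$(q_1-1)\nu+(\nu+1)/2 \tag{4}$$
in $Z$ has parity $q_p$. Moreover, $Z$ splits into parts of fixed sizes, one for each $\ell\in[2..p]$, such that part $\ell$ depends on $f_\ell$ alone.

For every element $\pi$ of its part and every anchor $u_t$, player $\ell\ge2$ creates a party with vote
$$u_t/(1+\omega\pi/P).$$
If $u_t$ is the anchor of $a_j=d_m/u_t$, this party has $m$ candidates below $W$ and exactly one in $W$, namely $a_j(1+\omega\pi/P)$. For any other anchor, it has $\rho(a_ju_t)$ candidates below $W$ and none in $W$, by iii). In both cases the count below $W$ does not depend on $\pi$.

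Player 1 uses the error-free version of Lemma 3, with $Y:=S\nu$, to encode
$$y_i:=\nu\big((S+1)/2-f_1(i)\big),\qquad i\in[1..S].$$
Since $p\ge2$ and $c\le S$, the number of working parties is
$$T|Z|+O\Big(N+\frac{YS\log^2S}{\sqrt c}+S\Delta\Big)=O\Big(\frac{S^p\log^2S}{\sqrt c}\Big).$$
By (3), this is $O\big(\log^2n\cdot\max\{S^p\sqrt{n/k},\ S^{p-1/2}\}\big)=O(\kappa n)$.

The working parties have exactly $r'+y_j$ candidates below $W$, where $0\le r'=O(\kappa k)$ is known to player 0. Player 0 completes the instance with $k-r'-(S\nu+1)/2$ further candidates below $W$. Then $a^*$ is the candidate of rank $(S\nu+1)/2-y_j$ within $W$. This rank equals (4), so
$$a^*=a_j(1+\omega\pi^*/P).$$
Thus $a^*$ reveals $\pi^*$, and with it $q_p$, to player 0.

*Integer votes.* All votes lie in $[\Omega(1/k),k]$. The players multiply them by $k^8$ and round to the nearest integer, which gives votes in $[1..k^9]$. Apart from the common scaling, every candidate changes by a factor $1\pm O(k^{-7})$, and hence so does $a^*$.

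We have $N\le n$ and, in part (b), $P\le n$. So $\omega\ge k^{-6}$ in (a) and $\omega/P\ge k^{-6}$ in (b). Consequently, rounding preserves the strict order of $a^*$, the markers and $a_j$ in (a), and $\pi^*$ can still be read off in (b).

*The protocol.* The players simulate the algorithm on their votes and pass on its memory contents via the blackboard, using one round per pass. Player 0 decodes the output. They find $q_p$ with probability at least $2/3-0.01>0.65$. By averaging, the same holds for some fixed choice of the algorithm's random bits. The protocol writes at most $p(p+1)$ memory states and one further bit. By Lemma 4, the memory is $\Omega(S)$. ∎

## 5 Conclusion

For regular divisor sequences, $k\ge2n$ and $U\ge k^9$, Theorems 1 and 5 determine up to logarithmic factors how far the reduction of Reitzig and Wild can be improved on a stream. With polylogarithmic memory, their sandwich cannot be thinned by more than a polylogarithmic factor. With more memory, the preliminary pass can be saved in small houses, but only half of it in large ones.

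Theorem 1 holds for all almost linear sequences. We leave open whether Theorem 5 does too, and how far its requirement on $U$ can be lowered.

## A Lemmata and Proofs

We first set up the random construction for Lemma 2. Let $c\ge c_0$ and $N\ge8c$, and put $w=1/N$, $\mu:=\lceil\sqrt c\rceil$ and $T:=\lceil N/\mu\rceil$. Draw the anchors $u_1,\dots,u_T$ independently and uniformly from $[1,2]$.

In this appendix, all $R:=T\mu\in[N,2N]$ numbers $d_m/u_t$ with $c\le m<c+\mu$ are called probes. We select $S$ of them at the end. They lie in $[c/3,2c]$.

For a probe $a$, let
$$H_a(z):=\rho(a(z+w))-\rho(az)=\sum_l\mathbf 1\big[\,d_l/a-w\le z<d_l/a\,\big].$$
For $z\in[1,2]$, only indices $l$ with $d_l\in[c/3,5c]$ contribute. We call them *relevant*. They lie in $[0..6c]$ and satisfy $d_l=l+\beta+O(1/c)$.

Define $H^\circ_a$ in the same way, with $l+\beta$ ($l\in\mathbb Z$) in place of $d_l$. Since $aw\le1/4$, both functions take values in $\{0,1\}$ on $[1,2]$. Both have integral $w(a+O(1))$ there. Passing from $H_a$ to $H_a^\circ$ moves $O(c)$ intervals by $O(1/c^2)$ each, so $\int_1^2(H_a-H^\circ_a)^2=O(1/c)$. We can therefore fix a constant $C_1\ge1$ such that
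$$\int_1^2(H_a-H_a^\circ)^2\le\frac{cw}{100}\qquad\text{whenever }c^2w\ge C_1. \tag{5}$$

We distinguish two cases.

- In the *dense case* $c^2w\ge C_1$, let $F_a:=H^\circ_a-aw$.
- In the *sparse case* $c^2w<C_1$, let $F_a:=H_a$.

In both cases $|F_a|\le1$ on $[1,2]$. Write $\Gamma(a,a'):=\int_1^2F_aF_{a'}$.

**Lemma 6:** Let $a$ and $a'$ be probes.

(a) $cw/6\le\Gamma(a,a)=O(cw)$.

(b) If $a=d_m/u_t$ and $a'=d_{m'}/u_t$ with $h:=|m-m'|\ge1$, then $|\Gamma(a,a')|=O(hw+c^2w^2/h)$.

(c) If $a$ and $a'$ have different anchors, then $\mathbb E\,\Gamma(a,a')^2=O(c^2w^3\log^2c)$ and $\mathbb E\int_1^2F_a^2F_{a'}^2=O(c^2w^2)$.

### A.1 Proof of Lemma 6

We have $F_a\ge3/4$ on a subset of $[1,2]$ of measure $w(a+O(1))$, and $|F_a|\le aw$ on the rest. This gives (a).

Next, fix $z\in[1,2]$. The event $H_a(z)=1$ confines the anchor of $a$ to $O(c)$ intervals of length $O(w)$, and the same holds for $H_a^\circ$. Thus $\mathbb E\,F_a(z)^2=O(cw)$. Independence of the anchors gives the second claim of (c).

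The remaining claims use two counting facts. For integers $(h,h')\ne(0,0)$, put $X:=\max\{|h|,|h'|\}$. Any two integer pairs $(l,l')$ with the same value of $hl-h'l'$ differ by a multiple of $(h',h)/\gcd(h,h')$. So on $[0..6c]^2$, each value is taken
$$O\big(1+c\gcd(h,h')/X\big) \tag{6}$$
times. Furthermore, if $\tau(X)$ denotes the number of positive integers dividing $X$, then
$$\sum_{|h'|\le X}\frac{\gcd(X,h')}{X}=O(\tau(X)),\qquad\sum_{X\le x}\tau(X)=O(x\log 2x). \tag{7}$$

Let $s:=a'/a$. In the situation of (b), $s=1+\sigma$ with $|\sigma|=\Theta(h/c)$. In the situation of (c), we condition on $a'$. Then $s$ is uniformly distributed on an interval of length $\Theta(1)$.

**The dense case.** Let $\eta:=a'w$, so that $\eta=\Theta(cw)$ and $\Omega(1/c)\le\eta\le1/4$. Define
$$\Lambda(x):=\max\{0,\ \eta-\operatorname{dist}(x,\mathbb Z)\}-\eta^2 .$$
This function has period 1 and mean zero. Over one period, its total variation is $2\eta$ and the integral of $|\Lambda|$ is at most $2\eta^2$. Its Fourier coefficients for $h\ne0$ are $\lambda_h=(\sin(\pi h\eta)/(\pi h))^2$, so
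$$0\le\lambda_h\le\min\{\eta^2,h^{-2}\},\qquad\sum_{h\ne0}\lambda_h=\Lambda(0)\le\eta. \tag{8}$$

Two intervals of length $w$ with right endpoints $x$ and $x'$ overlap in length $\max\{0,w-|x-x'|\}$. Hence the integral of $F_{a'}$ over the interval of length $w$ ending at $(l+\beta)/a$ equals $\Lambda((l+\beta)s-\beta)/a'$. We sum this over $J(a):=\{l:a\le l+\beta\le2a\}$. The intervals at the ends of $[1,2]$ cause an error $O(w)$, and also $aw\int_1^2F_{a'}=O(w)$. Thus
$$\Gamma(a,a')=\frac{\Sigma}{a'}+O(w),\qquad\text{where }\ \Sigma:=\sum_{l\in J(a)}\Lambda\big((l+\beta)s-\beta\big). \tag{9}$$

For (b), periodicity turns the summands into $\Lambda((l+\beta)\sigma)$. Their arguments advance in steps of $|\sigma|$ through an interval of length $O(h)$. So $\Sigma$ differs from $|\sigma|^{-1}$ times the integral of $\Lambda$ over that interval by at most the total variation there, which is $O(h\eta)$. The integral is $O(\eta^2)$, because full periods contribute nothing. Hence $|\Sigma|=O(h\eta+c\eta^2/h)$, and (9) gives the claim.

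For (c), expand $\Sigma^2=\Sigma\overline\Sigma$ using the absolutely convergent Fourier series of $\Lambda$. For fixed $l$ and $l'$, the values of $s$ with $l,l'\in J(a'/s)$ form an interval. The integral of $\exp(2\pi\mathrm i\theta s)$ over an interval of length $O(1)$ is $O(1/(1+|\theta|))$. Therefore
$$\mathbb E\,\Sigma^2=O\Big(\sum_{h,h'\ne0}\lambda_h\lambda_{h'}\sum_{l,l'=0}^{6c}\frac1{1+|hl-h'l'+(h-h')\beta|}\Big).$$
The expression $hl-h'l'$ takes $O(cX)$ different integer values. By (6), the inner sum is $O\big(\log(cX)\,(1+c\gcd(h,h')/X)\big)$. Grouping the pairs $(h,h')$ by $X$ and using (7) and (8), we obtain
$$\mathbb E\,\Sigma^2=O\Big(\sum_{X\ge1}\min\{\eta^2,X^{-2}\}\,\log(cX)\,\big(\eta+c\eta^2\tau(X)\big)\Big).$$
Split this sum into $X\le1/\eta$ and the ranges $2^i/\eta<X\le2^{i+1}/\eta$ for $i\ge0$. By (7) and $1/\eta=O(c)$, it is
$$O(\eta^2\log c+c\eta^3\log^2c)=O(c\eta^3\log^2c).$$
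Now (9) yields $\mathbb E\,\Gamma(a,a')^2=O(c^2w^3\log^2c+w^2)$. The second term is absorbed because $c^2w\ge1$.

**The sparse case.** Call a pair $(l,l')$ of relevant indices a *collision* if $|d_l/a-d_{l'}/a'|\le w$. Then $\Gamma(a,a')$ is nonnegative and at most $w$ times the number of collisions.

For (b), a collision satisfies $|sd_l-d_{l'}|\le a'w=O(1/c)$. By regularity, $(l+\beta)\sigma$ is then within $O(1/c)$ of an integer. As $l$ runs through the relevant indices, $(l+\beta)\sigma$ advances in steps of size $\Omega(1/c)$ through an interval of length $O(h)$. So $O(h)$ indices $l$ take part in collisions, each in $O(1)$ of them. This gives $\Gamma(a,a')=O(hw)$.

For (c), a collision $(l,l')$ forces $s=d_{l'}/d_l+O(w)$, which has probability $O(w)$. Two pairs $(l,l')$ and $(i,i')$ can collide simultaneously only if
$$d_{l'}d_i-d_{i'}d_l=O(c^2w)=O(1).$$
Write $i'=i+h$ and $l'=l+h'$. By regularity, this condition implies
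$$h(l+\beta)-h'(i+\beta)=O(1).$$
For $(h,h')=(0,0)$ there are $O(c^2)$ choices of $(l,i)$. For any other $(h,h')$, the integer $hl-h'i$ is confined to $O(1)$ values, so (6) bounds the number of choices. Summing over $|h|,|h'|\le6c$ with (7) gives $O(c^2\log c)$ quadruples. Hence
$$\mathbb E\,\Gamma(a,a')^2\le w^2\cdot O(w)\cdot O(c^2\log c).\qquad∎$$

### A.2 Proof of Lemma 2

Set $N:=\lceil C_2S\log^2c\rceil$ for a large constant $C_2$. In addition to the anchors, draw each $z_i$ independently and uniformly from the cell $[1+(i-1)w,\,1+iw)$. Let $H$, $H^\circ$ and $F$ be the $R\times N$ matrices with entries $H_a(z_i)$, $H_a^\circ(z_i)$ and $F_a(z_i)$.

An interval of length $w$ meets at most two cells. So every row of $H$ has at most $2(a+O(1))\le5c$ ones.

**The rows of $F$ are nearly orthogonal.** Let $G:=FF^{\mathsf T}$. Given the anchors, $G_{aa'}$ is a sum of independent terms. It has mean $N\Gamma(a,a')$ and variance at most $N\int_1^2F_a^2F_{a'}^2\le N\Gamma(a,a)$. By Lemma 6, the expected squares of the entries in one row of $G$ are bounded as follows.

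- The diagonal entry contributes $O(c^2)$.
- The probes with the same anchor contribute $\sum_{h=1}^{\mu}O(h^2+c^4w^2/h^2+c)=O(c^2)$ in total.
- Each of the at most $2N$ other probes contributes $O(c^2w\log^2c)$.

Together with Lemma 6(a), we obtain
$$\mathbb E\|G\|_F^2=O(Rc^2\log^2c),\qquad\mathbb E\|F\|_F^2\ge Rc/6, \tag{10}$$
with constants that do not depend on $C_2$.

**The matrix $H$ is far from low rank.** For a matrix $A$, let $\operatorname{tail}_t(A)$ be the sum of its squared singular values, leaving out the $t$ largest. This is the squared Frobenius distance from $A$ to the matrices of rank at most $t$.

By Cauchy–Schwarz, $\operatorname{tail}_t(F)\ge\|F\|_F^2-\sqrt t\,\|G\|_F$. For large $C_2$, (10) therefore gives
$$\mathbb E\operatorname{tail}_{4S+1}(F)\ \ge\ Rc/6-O\big(\sqrt{SR}\;c\log c\big)\ \ge\ Rc/8 .$$
In the sparse case, $H=F$. In the dense case, $H^\circ-F$ has rank one, so
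$$\operatorname{tail}_{4S+1}(F)\le2\operatorname{tail}_{4S}(H)+2\|H-H^\circ\|_F^2,$$
and $\mathbb E\|H-H^\circ\|_F^2\le Rc/100$ by (5). In both cases, $\mathbb E\operatorname{tail}_{4S}(H)\ge Rc/20$.

Since always $\operatorname{tail}_{4S}(H)\le\|H\|_F^2\le5Rc$, we have
$$\operatorname{tail}_{4S}(H)\ge Rc/40 \tag{11}$$
with probability at least $1/200$.

**Clearness.** We establish iii) for all $R$ probes. If distinct probes $a,a'$ share their anchor, then $|a/a'-1|$ lies between $\Omega(1/c)$ and $O(1/\sqrt c)$. For large $c_0$, the number $ad_+/a'$ is thus $\xi$-clear.

Every other number in iii) has the form $x/u$, where $u$ is the anchor of the probe in question and $x=O(c)$ is independent of $u$. It fails to be $\xi$-clear only if $u$ lies in one of $O(c)$ intervals of length $O(\xi)$. There are $O(N^2)$ such numbers, so the total failure probability is $O(N^2c\,\xi)=O(1/N)<1/200$.

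We can therefore fix an outcome that satisfies both iii) and (11).

**Selecting the probes.** We use the following case of [SS12, Theorem 2], with the standard basis and $\epsilon=1/2$.

> For every nonzero real $R\times R$ matrix $L$ there is a set $J\subseteq[1..R]$ with $|J|\ge\lfloor\|L\|_F^2/(4\|L\|_2^2)\rfloor$ such that $\|L\mathbf x\|_2^2\ge\frac{\|L\|_F^2}{4R}\|\mathbf x\|_2^2$ for all $\mathbf x$ supported on $J$.

We apply it after truncating the large singular values; see [NY17] for results of this type. Let $\sigma_1^2\ge\dots\ge\sigma_R^2$ be the eigenvalues of $HH^{\mathsf T}$, with all $\sigma_i\ge0$. By (11), $\sigma_{4S}>0$. Let $L$ be the symmetric matrix with the same eigenvectors and with eigenvalues $\min\{\sigma_i,\sigma_{4S}\}$. Then
$$L^2\preceq HH^{\mathsf T},\qquad\|L\|_F^2=4S\|L\|_2^2+\operatorname{tail}_{4S}(H).$$
Hence there is a set $J$ of $S$ probes such that
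$$\|H^{\mathsf T}\mathbf x\|_2^2\ \ge\ \|L\mathbf x\|_2^2\ \ge\ \frac{c}{160}\|\mathbf x\|_2^2$$
for all $\mathbf x$ supported on $J$. The corresponding rows of $H$ form the matrix $M$. ∎

### A.3 Proof of Lemma 4

For $0\le\ell<p$, let player $\ell$ append $q_\ell$ to its message in round $\ell+1$. This is possible because, for $\ell\ge1$, the pointer $q_{\ell-1}$ was written in round $\ell$. The total length is now $C':=C+p\lceil\log_2S\rceil$.

Let $\Pi_\ell$ be the blackboard just before that message, and let $\Pi_p$ be the final blackboard. Let $\varepsilon_\ell$ be the expected total variation distance between the distribution of $q_\ell$ given $\Pi_\ell$ and the uniform distribution. Player 0 has not contributed to $\Pi_0$, so $\varepsilon_0=0$.

Fix $\ell\ge1$. Let $g(\Pi_{\ell-1},q)\in[0,1]$ be the total variation distance between the distribution of $f_\ell(q)$ given $\Pi_{\ell-1}$ and the uniform distribution.

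The inputs consistent with a given blackboard form a product set, so they remain independent when we condition on it. Player $\ell$ is silent between $\Pi_{\ell-1}$ and $\Pi_\ell$, so $f_\ell$ has the same distribution given either of them. Also, $\Pi_\ell$ contains $q_{\ell-1}$. Therefore
$$\varepsilon_\ell=\mathbb E\,g(\Pi_{\ell-1},q_{\ell-1})\ \le\ \varepsilon_{\ell-1}+\frac1S\sum_{q=1}^S\mathbb E\,g(\Pi_{\ell-1},q).$$
The inequality replaces the conditional distribution of $q_{\ell-1}$ by the uniform one.

The values $f_\ell(1),\dots,f_\ell(S)$ are independent. Their mutual informations with $\Pi_{\ell-1}$ thus sum to at most $C'$ bits. By the inequalities of Pinsker and Jensen, the average above is at most $\sqrt{C'/S}$.

It follows that $\varepsilon_p\le p\sqrt{C'/S}$. The answer is determined by $\Pi_p$, so it equals $q_p$ with probability at most $\frac12+\varepsilon_p$. ∎

## B Index of Used Notation

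| Symbol | Meaning |
|---|---|
| $n,\ k,\ U,\ p$ | number of parties, house size, bound on the votes, number of passes |
| $d_j,\ d_+$ | divisors; the smallest positive divisor |
| $\rho(x),\ \psi(x)$ | number of divisors up to $x$; the rounding error $\rho(x)-x$ |
| $r(a),\ a^*$ | number of candidates up to $a$; the $k$th smallest candidate |
| $\Phi(E),\ \Psi_p$ | memory bounds for $E$-sandwiches and for $a^*$ |
| $S,\ a_j,\ u_t$ | number of selected probes; probes; anchors |
| $c$ | scale of the probes; working parties win $O(c)$ seats |
| $z_i,\ w,\ M$ | votes that may be raised; the increment; the matrix of effects on the probes |
| $\xi,\ \omega,\ W$ | clearness margin; relative radius of the window; the window |
| $f_\ell,\ q_\ell$ | functions and pointers in pointer chasing |
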